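# Stable Feasible Solutions of the ICA Problem with Many Weak Sources: Exact Gains and a Critical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the one-bit-matching condition, separating matrices are stable local maxima of the kurtosis objective of independent component analysis (ICA) when the statistics are known exactly. We determine what becomes of these solutions when the objective is estimated from $N$ samples of $n$ sources. We work in the weak-source limit: the sources are nearly Gaussian, their kurtoses are of order $\sqrt{n/N}$ with finitely many limiting values, and $N\to\infty$ before $n\to\infty$. Up to a critical noise level, the separating solution continues as an exact local maximum. It is asymptotically the polar factor of a Gaussian matrix with diagonal mean, and its gains solve a closed system of rational equations. When all kurtoses have the same magnitude $\kappa$, with arbitrary signs, the result is sharp: the solution continues with a dimension-free stability margin if and only if $N\kappa^2/n>\lambda_*$, where $26.48<\lambda_*<26.50$. We do not exclude other local maxima below this threshold.

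## 1 Introduction

Independent component analysis (ICA) recovers independent non-Gaussian signals from their linear mixtures [1]. In the square model one observes $x=As$ and seeks a matrix $W$ for which

$$y=Wx=(WA)s \tag{1}$$

equals $s\in\mathbb R^n$ up to order and scale. Such a matrix is called a feasible solution. Likelihood and mutual information algorithms [2,3] require a model density for each output. The one-bit-matching conjecture [4] asserts that it suffices to match the signs of the model kurtoses to those of the source kurtoses $\kappa_j$.

For whitened signals $R=WA$ is orthogonal. Liu, Chiu and Xu [5] reduced the criterion to

$$\sum_{i,j}k_i\kappa_jr_{ij}^4, \tag{2}$$

where $k_i$ has the sign of the $i$th model kurtosis, and proved that its global maxima are feasible. Ma, Liu and Xu [6] proved the same for all local maxima when $n=2$. Ma, Chen and Amari [7] showed for every $n$ that the sign-matched permutation matrices are local maxima, the *stable feasible solutions*. Other local maxima are studied in [8,9]. All these results assume exact statistics. With finite data a stable solution moves, and it may lose its stability if the kurtoses are too small. It is natural to ask how large they must be.

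For fixed $n$, the first-order error is known [10,11]. For growing $n$, Auddy and Yuan [12] obtained minimax rates up to constants, and Ricci, Bardone and Goldt [13] studied the search for one direction. Exact results for the related spiked tensor model concern one spike [14,15] or a fixed number of spikes [16]. We know of no published exact result for a complete set of $n\to\infty$ components.

In this paper we answer the question in the weak-source limit described in the abstract, for the model weights $k_i=\pm1$. We prove that, up to a critical noise level, the stable feasible solution persists as an exact local maximum. Its gains $m_i=r_{ii}$ asymptotically satisfy

$$m_i=1-\frac6N\sum_{j=1}^n\frac1{\big(|\kappa_i|m_i^3+|\kappa_j|m_j^3\big)^2}. \tag{3}$$

The first-order theory corresponds to setting $m=1$ on the right. For kurtoses of equal magnitude $\kappa$, we prove that the stability margin vanishes at $N\kappa^2/n=\lambda_*$, where the gain is still about $0.86$.

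The proof uses Bolthausen's conditioning method [17] and Celentano's idea of applying the Sudakov–Fernique inequality after a message-passing iteration [18]. These tools give an approximate solution. To obtain an exact one, we must exclude perturbations of low rank, which are invisible in averages. We do so with a general lemma on equivariant matrix functions, whose proof borrows the use of resolvents and the Poincaré inequality from [19].

Section 2 sets up the objective function and proves four lemmas. Section 3 contains the two main theorems, and Section 4 concludes.

## 2 The Objective Function and Four Lemmas

Number the sources so that the one-bit-matching condition reads $k_i=\operatorname{sgn}\kappa_i$. The empirical objective is $\frac14\sum_ik_i\hat\kappa(y_i)$, where $\hat\kappa$ is the sample kurtosis and the data are centered and whitened by their sample covariance.

Fix $n$ and let $N\to\infty$. Assume that the sources are standardized, have bounded ninth moments, converge in law to the normal distribution, and satisfy $\kappa_j\sqrt{N/(6n)}\to\nu_j/t$. The sample fourth cumulant of $\langle r,s\rangle$ has the fourth Hermite polynomial as its limiting influence function, with covariance $24\langle r,r'\rangle^4$. The whole cumulant tensor is of order $N^{-1/2}$, so whitening does not affect its limit. By the central limit theorem, the objective multiplied by $t\sqrt{N/(6n)}$ converges in law, together with its derivatives, to

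$$J_t(R)=\frac14\sum_{i,j}k_i\nu_jr_{ij}^4+\frac t2\sum_ik_i\langle T,r_i^{\otimes4}\rangle . \tag{4}$$

Here $r_i$ is the $i$th row of $R$, and $T$ is a symmetric 4-tensor with independent $N(0,1/n)$ coordinates in an orthonormal basis of the symmetric tensors.

We study (4) as $n\to\infty$. The $\nu_i$ take finitely many nonzero values, called types, and the proportion of type $a$ tends to $\pi_a>0$. A quantity indexed by types is also indexed by sources.

An orthogonal $R$ is a *stable solution with margin* $g>0$ if it is a critical point and

$$\tfrac{d^2}{du^2}J_t(e^{uX}R)\big|_{u=0}\le-g\|X\|_F^2$$

for all antisymmetric $X$. At $t=0$ the identity matrix is the stable feasible solution of [7].

**Conventions.** We write $\|\cdot\|$ for the operator norm and "w.h.p." for "with probability tending to one". An $o(1)$ term tends to zero in probability, uniformly in row indices, and in operator norm if it is a matrix. A Ginibre matrix has independent $N(0,1/n)$ entries. Lipschitz constants refer to Euclidean norms.

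An $L$-Lipschitz function of independent $N(0,1/n)$ variables deviates from its mean by $u$ with probability at most $2e^{-nu^2/2L^2}$. By a net argument, an $L$-Lipschitz $n\times n$ matrix is w.h.p. within $CL$ of its mean in operator norm. Likewise, w.h.p. $T$ is bounded by a constant as a multilinear form. Maps that are Lipschitz only on a good event are extended by Kirszbraun's theorem.

For invertible $M$, write $M=\Lambda R$ with $\Lambda=(MM^T)^{1/2}$, and let $\Phi(M)=R$. The derivative of $\Phi$ is

$$\mathcal LA=\int_0^\infty E_u(AR^T-RA^T)E_u\,du\;R,\qquad E_u=e^{-u\Lambda}. \tag{5}$$

Thus $\mathcal L$ is the projection onto the tangent space at $R$, followed by the inverse of the form $\langle Y,\Lambda Y\rangle$ on that space.

**The critical noise level.** The gain equations are

$$m_a=1-t^2\sum_b\frac{\pi_b}{(\theta_a+\theta_b)^2},\qquad \theta_a=|\nu_a|m_a^3 . \tag{6}$$

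Let $D=\operatorname{diag}(\theta_i)$ and $M=D+tZ$, with $Z$ Ginibre. Let $P_a$ project onto the coordinates of type $a$, and let $\tau$ denote the limiting normalized trace, which exists by asymptotic freeness. Define

$$\begin{aligned}\pi_a\chi_a&=\int_0^\infty\tau(P_aE_u)\tau(E_u)\,du,\\ \pi_a\mathcal B_{ab}&=\int_0^\infty\!\!\int_0^\infty\big[\tau(P_aE_uP_bE_v)\tau(E_{u+v})+\tau(P_aE_{u+v})\tau(P_bE_{u+v})\big]\,du\,dv.\end{aligned}\tag{7}$$

Consider three conditions:

- **(C1)** $t^2\sum_a\pi_a\theta_a^{-2}<1$.
- **(C2)** The Jacobian in $m$ of the right side of (6) has spectral radius less than one.
- **(C3)** The matrix $3t^2\mathcal B$ has spectral radius less than one.

Let $t_*>0$ be the supremum of the levels up to which the solution of (6) with $m(0)=1$ continues and satisfies (C1)–(C3). From now on, fix $t_1<t_*$ and take $t\in[0,t_1]$.

Let $\omega=(T,Z^0)$, with $Z^0$ an independent Ginibre matrix. The signed permutation matrices $O$ that preserve types act on all indices of $\omega$. A matrix function $X$ is *equivariant* if $X(O\omega)=OX(\omega)O^T$.

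**Lemma 1.** *For all $L,\eta>0$ there are $\epsilon,c>0$ such that the following holds for large $n$. Let $X$ be an equivariant $L$-Lipschitz $n\times n$ matrix function on an invariant event $\Omega$. If $\|X\|_F\le\epsilon\sqrt n$ on a part of $\Omega$ of probability at least $1/4$, then*
$$\mathbb P(\Omega\cap\{\|X\|>\eta\})\le e^{-cn}.$$

**Proof:** Extend $X$ and average the extension over the group. By concentration, $\mathbb E\|X\|_F^2\le4\epsilon^2n$. It suffices to show that the median of $\|X\|$ is at most $\eta/2$. Let $\|A\|_p^p$ denote the expected normalized trace of $|A|^p$.

We first show that equivariant matrix polynomials $A$ of degree at most $d$ satisfy

$$\|A\|_4\le C_d\|A\|_2. \tag{8}$$

We may assume that $A$ is a Hermite chaos of one degree. The iterated noncommutative Khintchine inequality [20] bounds its expected Schatten 4-norm by a constant, depending only on the degree, times the largest Schatten 4-norm of a flattening $F$ of its coefficient tensor. A row of $F$ is labelled by a row of $A$ and some of the Gaussian variables. A column is labelled by a column of $A$ and the remaining variables.

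By sign invariance, $F$ is block diagonal. A block is indexed by the set of indices that occur an odd number of times in the row label. Every Gaussian variable has two or four indices, so this set is nonempty and has at most $4d+1$ elements. Permutations therefore produce at least $c'n$ copies of each block. Hence $\operatorname{tr}(F^TF)^2\le\|F\|_F^4/(c'n)$, which proves (8).

Let $H$ be the symmetric $2n\times2n$ dilation of $2X/\eta$, with its eigenvalues clipped to $[-1,1]$. It is $L'$-Lipschitz with $L'=3L/\eta$, and $\|H\|_4\to0$ as $\epsilon\to0$. For $z>1$ put $f=(z-H)^{-1}$ and $\phi=\|f\|_F^2/(2n)$. Let $\Pi$ project onto Hermite degrees at most $d$.

We have $f=z^{-1}(I+Hf)$. Duality, (8) and Hölder's inequality give

$$\|\Pi f\|_2\le1+C_d\|Hf\|_{4/3}\le1+C_d\|H\|_4\|f\|_2 .$$

Since $df=f\,dH\,f$, the Poincaré inequality on degrees above $d$ gives $\|f-\Pi f\|_2^2\le(2L'^2/d)\,\mathbb E\phi^2$. The ordinary Poincaré inequality gives

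$$\operatorname{Var}\phi\le\frac{2L'^2}{n^2(z-1)^4}\,\mathbb E\phi .$$

Let $z_0=1+(100n)^{-1/2}$. Choosing $d$ large and then $\epsilon$ small, we obtain

$$\mathbb E\phi\le4+(\mathbb E\phi)^2/20\qquad\text{for all }z\ge z_0.$$

This excludes $\mathbb E\phi=10$. By continuity from $z=\infty$, we have $\mathbb E\phi<10$ at $z_0$. If $\|X\|\ge\eta/2$, then $\phi\ge50$ at $z_0$, so this event has probability at most $1/5$. ∎

For a small diagonal matrix $\operatorname{diag}(c_i)$ that is constant on types, define $\mathcal L_c$ by replacing $\Lambda$ with $\Lambda-\operatorname{diag}(c_i)$ in (5).

**Lemma 2.** *There is $\sigma_0>0$, independent of $t$, such that w.h.p. all singular values of $M=D+tZ$ exceed $2\sigma_0$. Moreover, $\Phi(M)_{ij}=m_i\delta_{ij}+o(1)$ entrywise.*

*Let $\Gamma^0=I$, and let $\Gamma^1,\Gamma^2,\dots$ be finitely many independent Ginibre matrices, independent of $Z$. Write $\Gamma^l_{[i]}$ for $\Gamma^l$ with all rows but the $i$th set to zero. Then the matrices $S^{ll'}_{ij}=\langle\Gamma^l_{[i]},\mathcal L_c\Gamma^{l'}_{[j]}\rangle$ satisfy*

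$$\begin{aligned}S^{ll'}&=o(1)&&(l\ne l'),\\ S^{ll}&=\operatorname{diag}(\chi_i+(\mathcal Bc)_i)+O(|c|^2)+o(1)&&(l\ge1),\\ S^{00}&=S+O(|c|)+o(1),\end{aligned}$$

*where $S_{ij}=\frac{2t^2}n\big[\delta_{ij}\sum_h(\theta_i+\theta_h)^{-3}+(\theta_i+\theta_j)^{-3}\big]$.*

**Proof:** Let $t>0$, the case $t=0$ being immediate. The limiting symmetrized singular value law of $M$ is the free convolution of that of $D$ with a semicircle law of variance $t^2$ [21]. Its Cauchy transform is $(z-w)/t^2$, where

$$z=z(w)=w+t^2\sum_a\frac{\pi_aw}{w^2-\theta_a^2}. \tag{9}$$

Condition (C1) says that $z'(0)>0$, so zero lies outside the support [22]. Apply Lemma 1 to a Lipschitz function of $\Lambda$ that vanishes on the support and is positive near zero. This excludes small singular values. The bound is uniform by compactness, because $M$ is continuous in $(\theta,t)$ in operator norm.

The map $z\mapsto w$ is injective off the support and preserves the imaginary axis. A contour around the positive support therefore corresponds to a contour around the poles $w=\theta_a$. For a singular value $\sigma$ drawn from the limiting law, integration by parts gives

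$$\mathbb Ef'(\sigma)=\frac2{t^2}\cdot\frac1{2\pi\mathrm i}\oint f(z(w))\,dw . \tag{10}$$

Taking $f(z)=z^2/2$ and summing residues, we find the limiting nuclear norm:

$$\frac1n\|M\|_*\longrightarrow\sum_a\pi_a\theta_a+\frac{t^2}2\sum_{a,b}\frac{\pi_a\pi_b}{\theta_a+\theta_b}.$$

The nuclear norm is convex and has gradient $\Phi$. Differentiating in $\theta_a$ shows that the average of $\Phi(M)_{ii}$ over type $a$ tends to the right side of (6). Symmetry and concentration give the entrywise assertion.

By (5), with $E_u$ now formed from $\Lambda-\operatorname{diag}(c_i)$,

$$S^{ll'}=\int_0^\infty\Big[E_u\circ\big(\Gamma^lR^TE_uR\,\Gamma^{l'T}\big)-\big(E_uR\,\Gamma^{l'T}\big)\circ\big(\Gamma^lR^TE_u\big)\Big]du,$$

where $\circ$ is the entrywise product. Each factor is Lipschitz and equivariant under sign changes, so its off-diagonal entries are w.h.p. smaller than $n^{-1/4}$. After clipping at this level, the off-diagonal part of each product is $O(n^{-1/4})$-Lipschitz. It is therefore within $o(1)$ of its mean in operator norm. The diagonal entries also concentrate, and the integrand decays exponentially in $u$. It remains to compute the means.

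Let $\mathcal L_{ij}$ be the block of $\mathcal L$ from row $j$ to row $i$. Taking traces in (5) shows that, for $i$ of type $a$,

$$\tfrac1n\mathbb E\operatorname{tr}\mathcal L_{ii}\to\chi_a,\qquad\tfrac1n\sum_{j\text{ of type }b}\mathbb E\|\mathcal L_{ij}\|_F^2\to\mathcal B_{ab}.$$

Averaging over the $\Gamma^l$ and expanding $\mathcal L_c$ in $c$ gives the first two formulas.

At $c=0$, the matrix $S^{00}$ is the Hessian of $\|M\|_*$ in the $\theta_i$. By symmetry, its mean is determined by its quadratic form on vectors that are constant on types or on halves of types. Along such a direction, $\|M\|_*/n$ has a bounded third derivative and converges to the formula above, with the types subdivided. Its second derivative therefore converges, which gives $S$. ∎

Extend $\Phi$ to a Lipschitz map on all matrices by replacing each singular value $\sigma$ with $\min(\sigma/\sigma_0,1)$. Let $\mathcal N(R)$ have rows $2k_iT[r_i,r_i,r_i,\cdot]$, so that $t\mathcal N$ is the gradient of the noise in (4). Put $\chi=\operatorname{diag}(\chi_i)$.

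Starting from $M^0=D+tZ^0$ and $R^{-1}=0$, define

$$R^s=\Phi(M^s),\qquad M^{s+1}=D+t\mathcal N(R^s)-3t^2\chi\operatorname{diag}\big(\langle r_i^s,r_i^{s-1}\rangle^2\big)R^{s-1}. \tag{11}$$

With $\nabla$ the Euclidean gradient, also define

$$\mathcal F_t(M)=M+3t^2\chi\,\Phi(M)-\nabla J_t(\Phi(M)). \tag{12}$$

**Lemma 3.** *For fixed $t$ and $s$, there is a Ginibre matrix $Z^s$ such that $M^s=D+tZ^s+o(1)$. There are constants $C$ and $\rho<1$, independent of $t$ and $s$, such that for fixed $s'\ge s$,*

$$\|M^s-M^{s'}\|+\|\mathcal F_t(M^s)\|\le C\rho^s+o(1).$$

**Proof:** Again assume $t>0$. We may pass to a subsequence along which the finitely many bounded expectations used below converge.

*Step 1: different rows almost decouple.* For symmetric 3-tensors $U_i$, let

$$\mathcal V_UX=2\sum_ik_i\operatorname{sym}(U_i\otimes x_i).$$

Then $\mathcal N(R)=\mathcal V_U^*T$ for $U_i=r_i^{\otimes3}$. Suppose that $U_i=w_i^{\otimes3}$ and $U_i'=w_i'^{\otimes3}$, and put $q_{ij}=\langle w_i,w_j'\rangle$. Direct expansion gives

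$$(\mathcal V_U^*\mathcal V_{U'}X)_i=\sum_jk_ik_j\big(q_{ij}^3x_j+3q_{ij}^2\langle x_j,w_i\rangle w_j'\big), \tag{13}$$

$$6k_i\langle\mathcal V_{U'}X,w_i^{\otimes2}\otimes y^{\otimes2}\rangle=6\sum_jk_ik_j\big(q_{ij}^2\langle w_j',y\rangle\langle x_j,y\rangle+q_{ij}\langle w_j',y\rangle^2\langle x_j,w_i\rangle\big). \tag{14}$$

Suppose that the matrices with rows $w_i$ and $w_i'$ have bounded operator norms, and that $\max_{i\ne j}|q_{ij}|=o(1)$. By Schur's test and the Cauchy–Schwarz inequality, the terms $j\ne i$ in (13) contribute $o(1)\|X\|$ in operator norm and $o(1)\|X\|_F$ in Frobenius norm. In (14) they contribute $o(1)\|X\||y|^2$. These estimates extend to bounded linear combinations of such cubes.

*Step 2: conditioning.* We prove by induction that the first assertion holds with

$$Z^{s+1}=\sum_{l=0}^s\operatorname{diag}(\alpha_i^{sl})\,G^l .$$

Here $Z^0,G^0,G^1,\dots$ are independent Ginibre matrices. For each type, $(\alpha^{sl})$ is the lower triangular Cholesky factor of $((q^{ss'})^3)$, where $q_i^{ss'}=\lim\langle r_i^s,r_i^{s'}\rangle$. We set $\alpha^{-1,l}=0$.

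Assume this for $M^0,\dots,M^p$. Then $R^s=\Phi(D+tZ^s)+o(1)$ for $s\le p$. Symmetry, concentration and Gaussian integration by parts give

$$\langle r_i^s,r_j^{s'}\rangle=\delta_{ij}q_i^{ss'}+o(1),\qquad\langle g_i^l,r_i^s\rangle=t\chi_i\alpha_i^{s-1,l}+o(1), \tag{15}$$

where $g_i^l$ is row $i$ of $G^l$. The vector $g_i^{s-1}$ correlates with $r_i^s$ and with no earlier row. Hence $(q^{ss'})$ is positive definite, and so is its entrywise cube.

Define $U_i^l$ by $(r_i^s)^{\otimes3}=\sum_l\alpha_i^{sl}U_i^l$. For each $i$, these tensors are orthonormal up to $o(1)$. Let $H_i$ be the span of $r_i^0,\dots,r_i^p$, and write $\mathcal V_l=\mathcal V_{U^l}$.

By Step 1, the joint Gram operator of $\mathcal V_0,\dots,\mathcal V_p$ is within $o(1)$ of an operator that acts separately on each row. That operator is the identity on vectors orthogonal to $H_i$. It has a bounded inverse on vectors in $H_i$, because the monomials $(r_i^s)^3r_i^{s'}$ are linearly independent.

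Block Gram–Schmidt orthogonalization therefore gives isometries $\mathcal I_l$ with mutually orthogonal ranges, of the form

$$\mathcal I_l=\sum_{l'\le l}\mathcal V_{l'}\big(\delta_{l'l}I+\mathcal C_{l'l}+\mathcal E_{l'l}\big).$$

Here $\|\mathcal E_{l'l}\|=o(1)$. The operator $\mathcal C_{l'l}$ is bounded and acts in each row only on the span of $r_i^0,\dots,r_i^l$. On the negligible event where this construction fails, take any isometries with mutually orthogonal ranges whose partial sums contain the corresponding ranges of the $\mathcal V_l$.

Put $G^l=\mathcal I_l^*T$. The isometry $\mathcal I_l$ is determined by $Z^0,G^0,\dots,G^{l-1}$, so $G^l$ is Ginibre and independent of these matrices. Consequently $\mathcal E_{l'l}G^l=o(1)$. Also $\mathcal C_{l'l}G^l=o(1)$, since its rows are combinations of the $r_i^s$ with uniformly small coefficients. If $P$ is the projection onto the sum of the ranges, then

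$$PT=\sum_l\mathcal V_l\big(G^l+o(1)\big). \tag{16}$$

The matrix $\mathcal N(R^p)$ depends on $T$ only through $PT$. Combining (13), (15) and (16), we obtain

$$\mathcal N(R^p)=Z^{p+1}+3t\chi\operatorname{diag}\big((q_i^{p,p-1})^2\big)R^{p-1}+o(1).$$

The second term is cancelled in (11), which completes the induction.

*Step 3: convergence.* Let $Z,Z'$ be Ginibre matrices whose $j$th rows have correlation $c_j$. The Hermite expansion and the inequality $1-\prod c_j^{n_j}\le\sum n_j(1-c_j)$ give

$$\tfrac12\mathbb E\big|\Phi(D+tZ)_i-\Phi(D+tZ')_i\big|^2\le\frac{t^2}n\sum_j(1-c_j)\,\mathbb E\|\mathcal L_{ij}\|_F^2 .$$

Since $1-q^3\le3(1-q)$, it follows componentwise that

$$1-q^{s+1,s'+1}\le3t^2\mathcal B\,(1-q^{ss'}).$$

By (C3) and compactness, $1-q^{ss'}\le C\rho^{2s}$ for $s'\ge s$. This bounds $\|M^s-M^{s'}\|$.

By Lemma 2 and Schur's test, the gradient of the first sum in (4) at $R^s$ is $D+o(1)$. Hence

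$$\mathcal F_t(M^s)=M^s-M^{s+1}+3t^2\chi\big(R^s-\operatorname{diag}((q_i^{s,s-1})^2)R^{s-1}\big)+o(1),$$

which gives the remaining bound. ∎

For $M=\Lambda R$, put $\mathcal K=\nabla^2J_t(R)-3t^2\chi$. For a tangent vector $Y=XR$ define

$$\mathcal Q_{t,M}(Y)=\langle Y,\mathcal KY\rangle-\langle Y,\Lambda Y\rangle . \tag{17}$$

If $\mathcal F_t(M)=0$, then $\nabla J_t(R)R^T=\Lambda+3t^2\chi$ is symmetric. In that case $R$ is a critical point and (17) is its Hessian on the orthogonal group.

**Lemma 4.** *There are constants $g_0>0$ and $C$, independent of $t$ and $p\ge1$, such that for all tangent vectors $Y$,*

$$\mathcal Q_{t,M^p}(Y)\le\big(-g_0+C\rho^p+o(1)\big)\|Y\|_F^2 .$$

**Proof:** The case $t=0$ is immediate. Otherwise write $r_i=r_i^p$.

Complete $U_i^0,\dots,U_i^p$ to an asymptotically orthonormal basis $U_i^0,\dots,U_i^L$ of the symmetric 3-tensors over $H_i$. By polarization, Step 1 applies to these tensors. Continue the orthogonalization of Step 2, restricting $\mathcal V_l$ for $l>p$ to matrices with $x_i\perp H_i$. Complete the resulting $G^l$ to Ginibre matrices by independent components in $H_i$. Then (16) still holds, and

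$$T=PT+(I-P)\widetilde T,$$

where $\widetilde T$ is a copy of $T$ independent of $Z^0$ and the $G^l$.

For $y\perp r_i$, write $y=y'+y''$ with $y'\in H_i$ and $y''\perp H_i$. Put $\beta_l=\sqrt3\langle U_i^l,r_i\otimes r_i\otimes y\rangle$, so that $\sum_l\beta_l^2=(1+o(1))|y'|^2$. We claim that

$$\begin{aligned}6k_iT[r_i,r_i,y,y]={}&y''^TW_iy''+2\sqrt3\sum_l\beta_l\langle g_i^l,y\rangle\\&+6t\chi_iq_i^{p,p-1}\langle r_i^{p-1},y\rangle^2+o(1)|y|^2.\end{aligned} \tag{18}$$

Here the $W_i$ are independent GOE matrices with off-diagonal variance $3/n$, independent of $Z^0$ and the $G^l$.

The second and third terms come from $PT$, by (14)–(16). The contribution of $(I-P)\widetilde T$ has three parts:

- On $(r_i,r_i,y',y'')$ it vanishes, because the corresponding symmetric tensor lies in the range of $P$.
- On $(r_i,r_i,y',y')$ it is $o(1)|y|^2$, because each row involves boundedly many Gaussian variables of variance at most $1/n$.
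- On $(r_i,r_i,y'',y'')$ the contribution of $P\widetilde T$ is $o(1)|y|^2$, by (14). In the basis $(r_j)$, the off-diagonal entries of $6k_i\widetilde T[r_i,r_i,\cdot,\cdot]$ on $r_i^\perp$ have variance $3/n$ and are independent, also across $i$. The diagonal entries are $o(1)$ and can be replaced by independent ones.

This proves (18).

The Sudakov–Fernique inequality [23] says that, for Gaussian processes with equal means, larger increment variances give a larger expected supremum. We have

$$\|yy^T-\tilde y\tilde y^T\|_F^2\le2\,\big|\,|y|y-|\tilde y|\tilde y\,\big|^2 .$$

Condition on $Z^0$ and the $G^l$. In the supremum over unit tangent vectors, we may therefore replace $\sum_iy_i''^TW_iy_i''$ by $2\sqrt3\sum_i|y_i''|\langle g_i^{L+1},y_i''\rangle$, with a new Ginibre matrix $G^{L+1}$. Both suprema concentrate. In the last inner product, $y_i''$ may be replaced by $y_i$ with error $o(1)|y_i|$.

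The first two terms of (18) now have the form $2\sqrt3\sum_{l\le L+1}\beta_l\langle g_i^l,y_i\rangle$, with $\sum\beta_l^2=(1+o(1))|y_i|^2$. Within each type, rotate the family $(G^l)$ so that it consists of $Z^p$ and of Ginibre matrices $\Gamma^1,\dots,\Gamma^{L+1}$ independent of $Z^p$. The coefficient of $Z^p$ is

$$\sqrt3\,\langle r_i^{p-1},r_i\rangle^2\langle r_i^{p-1},y_i\rangle=O(\rho^p)|y_i| .$$

The third term of (18) is $O(\rho^{2p})|y_i|^2$. The Hessian of the first sum in (4) is $3\sum_i|\nu_i|m_i^2y_{ii}^2+o(1)\|Y\|_F^2$.

Put $\gamma_i=3t^2\chi_i+c_i$ with $c_i>0$. By the arithmetic–geometric mean inequality, up to an error $C\rho^p+o(1)$, it suffices to bound on the unit sphere the form

$$-\langle Y,(\Lambda-\operatorname{diag}(c_i))Y\rangle+|\mathcal UY|^2,$$

where

$$|\mathcal UY|^2=\sum_i\Big(3|\nu_i|m_i^2y_{ii}^2+\frac{3t^2}{\gamma_i}\sum_{l\ge1}\langle\Gamma^l_{[i]},Y\rangle^2\Big).$$

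Here we may replace $M^p$ by $D+tZ^p$, at the cost of $o(1)$.

By Lemma 2, the matrix $\mathcal U\mathcal L_c\mathcal U^*$ is block diagonal up to $o(1)$. Its block $l=0$ is a diagonally scaled copy of $S$, up to $O(|c|)$. That copy has nonnegative entries, and its norm is attained on vectors constant on types. The norm therefore tends to the spectral radius in (C2).

The other blocks are diagonal, with entries

$$\frac{3t^2\big(\chi_i+(\mathcal Bc)_i+O(|c|^2)\big)}{3t^2\chi_i+c_i}.$$

By (C3), there is a positive vector $h$ with $3t^2\mathcal Bh<h$. Take $c$ to be a small multiple of $h$, with all $c_i\le\sigma_0$. Then

$$\|\mathcal U\mathcal L_c\mathcal U^*\|\le1-\delta'+o(1)$$

for some $\delta'>0$, uniformly in $t$ by compactness. The form is thus at most $(-\delta'\sigma_0+o(1))\|Y\|_F^2$. ∎

## 3 The Main Results

We can now pass from approximate to exact solutions, by following the stable feasible solution as the noise increases.

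**Theorem 1.** *Consider (4) under the one-bit-matching condition, with finitely many types, and let $t_1<t_*$. There is $g>0$ such that, w.h.p., there exists a continuous curve $\widehat R_t$, $0\le t\le t_1$, of stable solutions with margin $g$, starting at $\widehat R_0=I$.*

*For each fixed $t$, the matrix $\widehat R_t$ can be coupled with a Ginibre matrix $Z$ so that*

$$\|\widehat R_t-\Phi(D+tZ)\|\to0$$

*in probability. In particular, $\max_{i,j}|(\widehat R_t)_{ij}-m_i(t)\delta_{ij}|\to0$ in probability, where $m(t)$ is given by (6).*

**Proof:** Work on the invariant event where $T$ is a bounded multilinear form and $\|Z^0\|\le3$. The functions $\theta(t)$ and $\chi(t)$ are Lipschitz, by (C2) and (7).

*Good balls.* The derivative of $\mathcal F_t$ is $I-\mathcal K\mathcal L$. If $\mathcal Q_{t,M}$ is negative definite, this operator has the inverse $I+\mathcal K(-\mathcal Q_{t,M})^{-1}\mathcal P$, where $\mathcal P$ is the tangent projection. For well-conditioned $M$, the operators $\mathcal K$, $\mathcal L$ and $\mathcal Q$ are Lipschitz in $t$ and in the *operator* norm of $M$. For $\mathcal K$ this holds because it acts separately on each row.

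Consequently there are $\delta,c_0>0$, independent of $t$ and $n$, with the following property. Suppose that $M^\circ$ has singular values between $2\sigma_0$ and a fixed constant, and that $\mathcal Q_{t^\circ,M^\circ}\le-g_0/2$. Then, for $|t-t^\circ|\le\delta$ and for $M,M'$ in the ball $\|M-M^\circ\|\le\delta$,

$$\mathcal Q_{t,M}\le-g_0/4,\qquad\|\mathcal F_t(M)-\mathcal F_t(M')\|_F\ge c_0\|M-M'\|_F . \tag{19}$$

*Reference points.* Write $M^s_t$ for the iterate (11) at level $t$. Fix $p$ such that $C\rho^p<\min(g_0/4,\delta/16)$ in Lemmas 3 and 4.

The matrix $M^p_t$ is equivariant and Lipschitz in $\omega$, and $\|M^p_t-M^p_{t'}\|_F\le C_p|t-t'|\sqrt n$. Here we use that $\|\mathcal V_U\|\le2$ when the $U_i$ are the cubes of the rows of a contraction, which follows from (13).

By Lemma 1, we can split $[0,t_1]$ into finitely many intervals, of length at most $\delta$, with the following property. If $t^\circ$ is the left endpoint of one of them and $M^\circ=M^p_{t^\circ}$, then for each fixed $t$ in that closed interval and each fixed $p'\ge p$,

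$$\|M^{p'}_t-M^\circ\|\le\delta/8\quad\text{w.h.p.} \tag{20}$$

Let $\Omega$ be the invariant event on which (19) holds for all these balls and consecutive centers are within $\delta/8$ of each other. Then $\mathbb P(\Omega)\to1$.

*An a priori estimate.* Fix one interval. Let $\Omega_t\subset\Omega$ be the event that $\mathcal F_t$ has a zero $\widehat M_t$ in its ball. By (19), this zero is unique.

The difference $Y=\widehat M_t-M^\circ$ is equivariant on $\Omega_t$. It is also Lipschitz there, by (19), since $\mathcal F_t(M^\circ+Y)$ is Lipschitz in $\omega$ for fixed $Y$ in the ball. Its Lipschitz constant depends on $p$ but not on $t$ or $n$.

We claim that for large $n$, uniformly in $t$,

$$\mathbb P(\Omega_t)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\big(\Omega_t\cap\{\|Y\|>\delta/2\}\big)\le e^{-cn}. \tag{21}$$

Let $X$ be $Y$ minus its Euclidean projection onto the operator-norm ball of radius $\delta/4$. It has the same Lipschitz bound as $Y$. Take $\epsilon$ from Lemma 1 for this bound and for $\eta=\delta/4$.

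Only now choose $p'$ large, together with a sufficiently fine finite grid in the interval. If $t'$ is the grid point nearest to $t$, Lemma 3 gives w.h.p.

$$\|\mathcal F_t(M^{p'}_{t'})\|_F\le c_0\epsilon\sqrt n .$$

By (19) and (20), $Y$ is then within $\epsilon\sqrt n$, in Frobenius norm, of a matrix of operator norm at most $\delta/8$. Hence $\|X\|_F\le\epsilon\sqrt n$, and Lemma 1 proves (21).

*Continuation.* At $t=0$ we have the zero $\widehat M_0=D$. Inside a ball, the implicit function theorem continues a zero with speed at most $C\sqrt n$ in Frobenius norm. A zero within $5\delta/8$ of the center thus continues inside the ball for a time $c'/\sqrt n$.

After each such step, (21) places the zero within $\delta/2$ of the center, except on an event of probability $e^{-cn}$. At the end of an interval, it is therefore within $5\delta/8$ of the next center. There are $O(\sqrt n)$ steps. The probability of success never falls below $\mathbb P(\Omega)-C\sqrt n\,e^{-cn}$, so the hypothesis of (21) remains valid. The matrices $\widehat R_t=\Phi(\widehat M_t)$ form the required curve, with $g=g_0/4$.

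*The limiting law.* Fix $t$ and $s\ge p$. Repeat the proof of (21) for $\widehat M_t-M^s_t$, using a ball of radius $2C\rho^s$ and an iterate much later than $s$. It gives $\|\widehat M_t-M^s_t\|\le3C\rho^s$ w.h.p. Lemma 3 and a diagonal choice of $s\to\infty$ provide the coupling. Lemma 2 gives the entrywise limit. ∎

**Remark 1.** Nondegenerate local maxima persist under small $C^2$ perturbations. The existence and gain statements therefore hold for the empirical objective, with probability tending to one as $N\to\infty$ and then $n\to\infty$. In terms of the data, (6) becomes (3). If all model signs are reversed, $J_t$ changes sign and the same matrices become local minima. This is a finite-sample counterpart of the feasible minima found in [7].

For kurtoses of equal magnitude, we can compute $t_*$ and show that it cannot be improved.

**Theorem 2.** *In the setting of Theorem 1, suppose that $|\nu_i|=\nu$ for all $i$. Define*

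$$\psi(x)=\frac8x\sum_{h\ge2}\frac{d_h}h\Big(\frac x2\Big)^h,\qquad d_h=\sum_{j=1}^{h-1}\binom hj\binom{h-2}{j-1}^2,$$

*and let $x_*>0$ solve $\psi(x_*)=1/3$. Then*

$$\frac{6\nu^2}{t_*^2}=\lambda_*:=\frac3{2x_*(1-x_*)^6},\qquad26.48<\lambda_*<26.50 .$$

*For $t<t_*$, the limiting gain is the largest root of $m=1-t^2/(4\nu^2m^6)$. As $t\uparrow t_*$, it decreases to $1-x_*\in(0.860,0.862)$.*

*For every $g>0$, the probability that $I$ continues on all of $[0,t_*]$ as a stable solution with margin $g$ tends to zero.*

**Proof:** Put $x=t^2/(4\theta^2)$. Equation (6) becomes

$$m=1-x,\qquad t^2/\nu^2=4x(1-x)^6 .$$

Condition (C1) is $x<1/4$. Condition (C2) is $6x/(1-x)<1$, that is, $x<1/7$. By (7), the spectral radius of $t^2\mathcal B$ equals $2t^2\,\mathbb E(\sigma+\sigma')^{-2}$, where $\sigma,\sigma'$ are independent draws from the limiting singular value law.

Apply (10) in both variables. By (9),

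$$z(w)+z(w')=(w+w')(1+K),\qquad K=\frac{t^2(ww'-\theta^2)}{(w^2-\theta^2)(w'^2-\theta^2)} .$$

For small $x$, the quantity above is therefore $-8/t^2$ times the double residue of $\log(1+K)$ at $(\theta,\theta)$. Substitute $w=\theta(1+a)/(1-a)$ and $w'=\theta(1+b)/(1-b)$. Then

$$K=\frac{x(a+b)(1-a)(1-b)}{2ab},\qquad dw\,dw'=\frac{4\theta^2\,da\,db}{(1-a)^2(1-b)^2}.$$

Expanding the logarithm gives exactly $\psi(x)$. Both expressions are analytic on $(0,1/4)$, so they agree there. Thus (C3) is $\psi(x)<1/3$.

The series has positive coefficients and begins

$$\psi(x)=2x+2x^2+4x^3+\tfrac{19}2x^4+\tfrac{101}4x^5+72x^6+\cdots .$$

The first four terms give $\psi(0.14)>1/3$. At $x=0.138$, the six displayed terms sum to less than $0.3299$. For $h\ge8$ we have

$$d_h\le2^{h-1}\binom{2h-4}{h-2}\le8^h/128,$$

so the remaining terms sum to less than $0.0011$. Hence $0.138<x_*<0.14<1/7$. Condition (C3) fails first, and the numerical bounds follow by substitution.

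It remains to show that the margin vanishes. Fix $t<t_*$. By the proof of Theorem 1, the Hessian at $\widehat R_t$ is within $C\rho^p+o(1)$ of $\mathcal Q_{t,M^p}$.

Restrict the latter to the subspace where $y_i\perp H_i$ and $y_{ii}=0$ for all $i$. This subspace has codimension $O(n)$ in a space of dimension $n(n-1)/2$, so the restriction does not change the limiting spectral law. By (18), that law is the limiting law of

$$-\mathcal A-3t^2\chi+t\mathcal W$$

on the antisymmetric matrices. Here $\chi=\mathbb E(\sigma+\sigma')^{-1}$ is a scalar and $\mathcal AX=(\Lambda X+X\Lambda)/2$. The operator $\mathcal W$ is the compression of a direct sum of $n$ independent GOE matrices of variance $3/n$, independent of $\Lambda$.

The covariance operator of the entries of $\mathcal W$ has norm $O(1/n)$, and $\|\mathbb E\mathcal W^2\|$ is bounded. Under these conditions, only noncrossing pairings contribute to the limiting moments [24]. The diagonal entries of each power of $\Lambda$ are asymptotically constant. Hence, for every polynomial $f$,

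$$\mathbb E\big[\mathcal Wf(\mathcal A)\mathcal W\mid\Lambda\big]=\tfrac32\,\mathbb Ef\big(\tfrac{\sigma+\sigma'}2\big)\,I+o(1).$$

The limiting law is therefore the free convolution of the law of $-(\sigma+\sigma')/2-3t^2\chi$ with a semicircle law of variance $3t^2/2$.

By [22], the upper edge of this law is the value of

$$w\longmapsto w-3t^2\chi+\tfrac32t^2\,\mathbb E\big(w+\tfrac{\sigma+\sigma'}2\big)^{-1}$$

at its critical point to the right of all its singularities, when such a point exists. At $w=0$ this function vanishes and has derivative $1-3\psi(x)$. The law corresponding to $x=x_*$ thus has upper edge zero.

The law depends weakly continuously on $x$. Given $g>0$, it therefore charges $(-g/2,\infty)$ for some $t<t_*$. Taking $p$ large, we find that w.h.p. the Hessian at $\widehat R_t$ has an eigenvalue greater than $-g$. By the implicit function theorem, every continuous curve of stable solutions starting at $I$ coincides with $\widehat R_t$ up to that level. This proves the last assertion. ∎

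**Remark 2.** In terms of the data, $6\nu^2/t^2=N\kappa^2/n$. Theorems 1 and 2 thus locate the loss of uniform stability at $N\kappa^2/n=\lambda_*$, whatever the proportion of super- and sub-Gaussian sources. At this point about $26\%$ of the power of each output is crosstalk.

The gain equation itself has a solution until $m=6/7$. Stability is lost slightly earlier, through (C3), which is the analogue of the de Almeida–Thouless condition for spin glasses (see [17]).

## 4 Conclusions

We have analyzed the stable feasible solutions of the ICA problem under the one-bit-matching condition, in the limit of many weak sources and finitely many kurtosis types. Below a critical noise level they persist as exact local maxima, with a Gaussian polar law and gains given by (3). For kurtoses of equal magnitude, they continue with a uniform stability margin exactly when $N\kappa^2/n>\lambda_*\approx26.5$.

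The results concern the solution connected to the separating matrix. They do not show that it can be found from a random start, and they do not exclude other local maxima on either side of the threshold. Sharpness for unequal magnitudes, and the critical sample size for fixed source distributions, are not settled here.
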